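# Related Machine Scheduling within $O((\log\log m)^3)$ under Series-Parallel, Forest and Short-Fence Precedence

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study non-preemptive scheduling of multi-task jobs with precedence constraints and release times on $m$ machines of different speeds. The best published approximation ratio in terms of $m$ is $O(\log m/\log\log m)$. To our knowledge this remains so for series-parallel precedence. We give a randomized polynomial-time algorithm with expected ratio $O(k\lambda^3)$ for weighted completion time and for makespan. Here $k$ is the number of jobs in a longest fence (induced zigzag) of the precedence order, $\lambda=\log_2\log_2(4\max\{1,m/D\})$, and $D\ge1$ is the task-skewness product. The ratio is $O(\lambda^3)$ for series-parallel orders and, after a simple layering, for forests. It is $O(\lambda)$ for interval orders and for disjoint chains of multi-task jobs, the model of multi-round MapReduce. For these classes the dependence on $m$ improves exponentially, with no assumption on $D$.

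**Index Terms**—Related machines, precedence constraints, series-parallel orders, random delays, approximation algorithms.

## I. Introduction

A data-processing workflow consists of jobs that depend on one another, and each job is split into tasks that can run side by side. On a cluster with fast and slow machines, a scheduler has to decide which tasks receive the fast ones. It must also arrange for machines of different speeds to work at the same time.

On identical machines, list scheduling approximates the makespan within a factor 2 [2]. On related machines, Jaffe obtained $O(\sqrt m)$ [3]. Chudak and Shmoys obtained $O(\log m)$ for makespan and weighted completion time [4], and Li improved this to $O(\log m/\log\log m)$ [6]. The approximability of the problem is one of the ten open questions of Schuurman and Woeginger [7]. For arbitrary precedence, super-constant lower bounds follow from hypotheses formulated in [8], [9].

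Aggarwal, Lan, Subramaniam and Xu [1] introduced the task-skewness product $D$, the smallest ratio between the size of a job and the size of its largest task. They proved the ratio $1+2(1+(m-1)/D)$, which is constant when $D=\Omega(m)$. However, one job with a single task already forces $D=1$. They asked for a guarantee that matches [6] for small $D$ and stays constant for large $D$.

The workflows behind this question have structure. Multi-round MapReduce applications are chains of jobs, query plans are often trees, and fork-join programs are series-parallel. Little use has been made of this structure. Constant ratios are known for chains of *single* tasks [5], [10]. The bounds available from unrelated machines are polylogarithmic in the number of jobs for forests [11], and grow with the number of rounds for MapReduce [12].

We show that one property of the order suffices for an exponential improvement. A *fence* is a zigzag such as $j_1\prec j_2\succ j_3\prec j_4\succ\cdots$ with no other relations among its jobs. If no fence has more than $k$ jobs, our algorithm has expected ratio $O(k\lambda^3)$, where
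$$\lambda=\log_2\log_2\big(4\max\{1,m/D\}\big).$$
For bounded $k$ this answers the question of [1], with a bound far below the one requested. For orders with long fences it need not improve on [6]. Table I compares the results.

**Table I.** Approximation ratios on related machines. Our bounds hold in expectation, for both objectives and arbitrary release times.

| Precedence | Reference | Ratio |
|---|---|---|
| Arbitrary | [4] | $O(\log m)$ |
| Arbitrary, zero release times | [6] | $O(\log m/\log\log m)$ |
| Arbitrary | [1] | $1+2(1+(m-1)/D)$ |
| Chains of single tasks, makespan, zero release times | [10] | $2$ |
| No fence with more than $k$ jobs | This paper | $O(k\lambda^3)$ |
| Series-parallel orders; forests | This paper | $O(\lambda^3)$ |
| Interval orders; disjoint chains of multi-task jobs | This paper | $O(\lambda)$ |

The loss in [4], [6] arises because the speed classes may become bottlenecks one after another. We avoid it with two ideas.

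First, our linear program (LP) places a distance on the jobs and limits the work in every ball. When fences are short, jobs that are connected within a short time interval lie in a small ball, and therefore carry little work.

Second, groups of jobs that are not connected can be delayed independently at random. Such delays are nested, and collisions accumulate with the nesting depth. We therefore also *stretch* each delayed group slightly, which thins out its old collisions enough to pay for the new ones. Stretching the lighter group keeps the total length under control.

Several ingredients come from earlier work. Speed classes are used in [4], [5], [6]. The ball constraints are local relatives of Queyranne's inequalities [13], in the style of spreading metrics [14]. Random delays go back to [15], [16], and paying for rare overloads in expectation appears in [17]. We also use geometric batching [18] and a minimal-cover argument for intervals [19].

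The contributions are:

- An LP relaxation of polynomial size that bounds the load of every connected group of jobs in terms of the fence length.
- A stretch-and-delay procedure whose loss is polynomial in the *logarithm* of the number of speed classes, whatever the number of jobs or the nesting depth.
- A conversion to non-preemptive schedules, which yields the ratios in Table I even against the preemptive optimum.

The results are theoretical, and the constants are large and not optimized. Section II gives the model, Section III the algorithm, and Section IV its analysis. Section V concludes.

## II. System Model and Problem Formulation

There is a set $\mathcal J$ of $N$ jobs. Job $j$ has weight $w_j\ge0$, release time $r_j\ge0$, and tasks of sizes $p_{j,1}\ge p_{j,2}\ge\cdots>0$ with sum $p_j$. The machines have speeds $v_1\ge\cdots\ge v_m>0$ with sum $\mu$. All data are rational.

A task of size $p$ takes time $p/v_i$ on machine $i$ and cannot be interrupted. Tasks of one job may run in parallel. The precedence constraints form a directed acyclic graph with transitive closure $\prec$. If $i\prec j$, then job $i$ must be complete before any task of $j$ starts. We minimize either the weighted sum of job completion times or the makespan.

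As in [1], let $D=\min_j p_j/p_{j,1}$. The classical model with one task per job has $D=1$. We scale sizes and release times so that $p_{j,1}/v_1\ge1$ for all $j$.

A *fence* is a sequence of distinct jobs in which two jobs are comparable exactly when they are consecutive. A *layering* is an ordered partition of $\mathcal J$ in which no job precedes a job of an earlier layer. Its *fence length* is the sum, over the layers, of the largest number of jobs in a fence within that layer. Unless stated otherwise we use a single layer.

An order is *series-parallel* if it is built from single jobs by disjoint unions and series compositions. A series composition puts all jobs of one part before all jobs of the other. In an *interval order*, the jobs correspond to real intervals, and $i\prec j$ means that interval $i$ lies entirely to the left of interval $j$.

**Lemma 1.**
*(a) Series-parallel orders have fence length at most 3. More generally, disjoint unions and series compositions of pieces of fence length at most $k$ have fence length at most $\max\{3,k\}$.*

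*(b) Interval orders have fence length at most 4.*

*(c) If the precedence graph is an arbitrarily oriented forest, a layering of fence length at most 9 can be found in polynomial time.*

*Proof.* (a) A path on four vertices and its complement are both connected. Hence a fence with at least four jobs lies within one part of any disjoint union or series composition.

(b) Suppose $a\prec b$ and $c\prec d$, and interval $a$ ends no later than interval $c$. Then $a\prec d$. So two comparable pairs are always joined by a relation. The first two and last two jobs of a five-job fence would violate this.

(c) Root each tree. Call an edge *turning* if it has a parent edge, and exactly one of the two points toward the root. A directed path first ascends and then descends, and only the top edge of each part can be turning. Label each job with the largest number of turning edges on a directed path that ends there. The labels $0,1,2$ define a layering, and a directed path within a layer uses no turning edge.

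After the turning edges are deleted, each remaining tree is the series composition of an in-forest, its top vertex, and an out-forest. This order is series-parallel, so each layer contributes at most 3. ∎

We now group the machines. Put
$$K=\big\lceil\log_2\max\{1,m/D\}\big\rceil+1,\qquad h=\max\{2,\lceil\log_2(K+1)\rceil\},$$
$$\sigma_c=2^{-c}\min\{v_1,\mu/D\}\qquad(0\le c\le K).$$
Then $K+1\le2^h$ and $h=O(\lambda)$.

*Pool 0* contains machine 1 and every machine faster than $\sigma_0$. Thus pool 0 either is a single machine or consists of machines faster than $\mu/D$. For $1\le c\le K$, *pool $c$* contains the remaining machines with speed in $(\sigma_c,2\sigma_c]$.

Let pool $c$ have $m_c$ machines and total speed $\mu_c$, and let $M_c=\mu_0+\cdots+\mu_c$. Machines outside the pools are never used. Each has speed at most $\sigma_K\le\mu/(2m)$, so $M_K\ge\mu/2$.

Finally, set $\theta_c=\sigma_c$ for $c<K$ and $\theta_K=0$. For every $c$, the machines faster than $\theta_c$ have total speed at most $2M_c$.

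## III. Approximation Algorithm

We call the algorithm S-SD (Scheduling by Stretch and Delay). It solves an LP, divides the jobs into batches, and schedules each batch in five steps.

### A. LP-Spread

Let $H=\max_jr_j+\sum_jp_j/v_m$, and let $\mathcal R$ be the set of powers of two in $[1,80NH]$. The variables are start times $S_j$, completion times $C_j$, and distances $d_{ij}$ on $\mathcal J\cup\{0\}$. The distances are required to be nonnegative and symmetric, to vanish on the diagonal, and to satisfy the triangle inequality. Write $\ell_j=C_j-S_j$ and $x^+=\max\{x,0\}$.

LP-Spread minimizes $\sum_jw_jC_j$, or $\max_jC_j$, subject to
$$S_j\ge r_j,\qquad \ell_j\ge p_{j,1}/v_1,\qquad d_{0j}=C_j\le H\qquad(j\in\mathcal J),\tag{1}$$
$$C_i\le S_j,\qquad d_{ij}=C_j-C_i\qquad(i\prec j),\tag{2}$$
$$\sum_{j,t}\Big(p_{j,t}-\theta_c\ell_j-p_{j,t}\,\frac{d_{ij}+\ell_j}{R}\Big)^+\le4RM_c.\tag{3}$$
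Constraint (3) is imposed for all $i\in\mathcal J\cup\{0\}$, $R\in\mathcal R$ and $0\le c\le K$.

### B. Validity and Complexity of LP-Spread

**Theorem 1.** *LP-Spread is solvable in polynomial time. Its value is at most the cost of any schedule, even one that preempts and migrates tasks.*

*Proof.* One auxiliary variable for each positive part gives an LP of polynomial size.

Take any schedule, and delete the periods after $\max_jr_j$ in which all machines are idle. The schedule now ends by $H$. Use its start and completion times, and set $C_0=0$ and $d_{ij}=|C_i-C_j|$. Then (1) and (2) hold.

If a term in (3) is positive, then $d_{ij}+\ell_j<R$, so job $j$ runs within $[C_i-R,C_i+R]$. Task $t$ receives at most $\theta_c\ell_j$ work from machines of speed at most $\theta_c$. It therefore receives at least $p_{j,t}-\theta_c\ell_j$ from faster machines. These supply at most $2R\cdot2M_c$ work in the interval, which proves (3). ∎

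### C. Proposed Algorithm

Fix an optimal LP solution. The *level* of task $(j,t)$ is the smallest $c$ with $p_{j,t}\ge2\theta_c\ell_j$. A task of level $c\ge1$ satisfies
$$p_{j,t}<4\sigma_c\ell_j.\tag{4}$$
For a set $X$ of jobs, define its *loads* and its *volume* by
$$u_c(X)=\frac{\text{total size of the tasks in }X\text{ of level at most }c}{M_c},\qquad V(X)=\sum_{c=0}^Ku_c(X).$$

Group $n$ consists of the jobs with $2^{n-1}<C_j\le2^n$. A *batch* is a nonempty intersection of a group and a layer. We run the batches one after another, ordered first by group and then by layer. Group $n$ starts no earlier than time $2^n$. This respects all release times and all precedence constraints between batches.

Fix a batch $B$ in group $n$, and let $T=2^n$. All intervals below are half-open. A *dyadic* interval has the form $[a2^b,(a+1)2^b)$ with integers $a,b$.

**Step 1: Dyadic intervals.** For each $j\in B$, choose a dyadic interval $I_j\subseteq[S_j,C_j)$ with $\ell_j/4<|I_j|\le\ell_j/2$. If $i\prec j$, then $I_i$ lies before $I_j$.

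For dyadic $I\subseteq[0,T)$, let $G_I$ be the graph on $\{j\in B:I_j\subseteq I\}$ that joins comparable jobs. Compute the smallest $\rho\ge1$ such that, for all $c$,
$$u_c(B)\le\rho T,\qquad u_c(X)\le\rho|I|/2\quad\text{for every component }X\text{ of every }G_I.\tag{5}$$

**Step 2: Stretch and delay.** A *layout* of length $\Lambda$ gives each job a window $W_j\subseteq[0,\Lambda)$. Compute $\mathrm{Layout}(B,[0,T))$ by Algorithm 1. In every call, $X$ is a union of components of $G_I$, and $u_c(X)\le\rho|I|$ for all $c$.

> **Algorithm 1: $\mathrm{Layout}(X,I)$.** Let $L=\rho|I|$.
>
> **Case 1: $|X|\le1$.** The length is $L$. The job, if there is one, receives $[0,L)$.
>
> **Case 2: $X$ is connected and $|X|\ge2$.** Split $X$ according to the half of $I$ that contains $I_j$. Lay out each part with its half of $I$, and concatenate the results from left to right.
>
> **Case 3: $X$ is disconnected.** Select a component $Y$ and numbers $\varepsilon,\Delta$ as follows.
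>
> (a) If some component is a chain, let $Y$ be such a component. Set $\varepsilon=1$ and $\Delta=8L$.
>
> (b) Otherwise let $Y$ have the least volume, and put $\beta=\min\{1,V(X)/L\}$. Let $\varepsilon$ be the power of two with $\sqrt\beta/(16h)<\varepsilon\le\sqrt\beta/(8h)$, and set $\Delta=8\beta L/\varepsilon$.
>
> Independently lay out $(X\setminus Y,I)$ and $(Y,I)$, obtaining lengths $\Lambda_1$ and $\Lambda_2$. Stretch the second layout by the factor $1+\varepsilon$, delay it by a random amount $U$, and superimpose it on the first. The length is $\max\{\Lambda_1,(1+\varepsilon)\Lambda_2+\Delta\}$.

The delay $U$ is uniform on the multiples of $1/q$ in $[0,\Delta)$. Here $q$ is the least common denominator of $\Delta$ and the window endpoints in the first layout.

Case 2 is well defined, because a job with $I_j=I$ is isolated in $G_I$. Each of the two parts is a union of components for its half, and (5) gives the required load bound. The length of a layout does not depend on the random choices.

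**Step 3: Slowing the clock.** The *density* of a layout for index $c$ is
$$f_c(x)=\sum_{j:\,x\in W_j}\frac{u_c(j)}{|W_j|}.$$
Define
$$\Gamma(x)=3200\int_0^x\Big(h+2^{-h}\sum_{c=0}^K2^{\lfloor f_c(y)\rfloor}\Big)\,dy.$$
Replace each window by $W_j'=\Gamma(W_j)$, and let $Z=\Gamma(\Lambda)$. The *rate* of task $(j,t)$ is $p_{j,t}/|W'_j|$ during $W_j'$, and zero at other times. The rate of a set of tasks is the sum of their rates. Put $\delta=1/200$.

**Step 4: Choosing pools.** Treat $c=K,K-1,\ldots,1$ in turn. The *candidates* are the unassigned tasks of level at least $c$. Assign to pool $c$ an inclusion-minimal set of candidates whose rate at every time is at least
$$\min\{\delta\mu_c,\ \text{rate of all candidates}\}.$$
Tasks that remain at the end are *deferred*.

**Step 5: Choosing machines.** For a task of size $p$ in pool $c$, pack as many consecutive slots of length $p/\sigma_c$ as possible into its window. Choose one slot uniformly, independently for each task.

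Order the tasks of the pool by non-increasing size. *Reject* a task if one of the two endpoints of its slot lies in the slots of at least $\lceil m_c/2\rceil$ earlier tasks. Rejected tasks are also deferred. Assign the accepted slots to the machines of the pool by interval coloring.

Finally, insert a pause for each job $j$ at the left endpoint of $W'_j$, breaking ties arbitrarily. During this pause, pool 0 list-schedules the deferred tasks of $j$. Every slot that starts at or after the insertion point is postponed by the length of the pause. Tasks that have already started keep running.

## IV. Proof of S-SD Approximation Ratio

**Theorem 2.** *Given a layering of fence length $k$, S-SD computes a feasible non-preemptive schedule in randomized polynomial time. Its completion times satisfy*
$$\mathbb E[\widehat C_j]=O(k\lambda^3)\,C_j\qquad\text{for every job }j.$$
*For weighted completion time or makespan, with arbitrary release times, its expected cost is $O(k\lambda^3)$ times the optimum. In particular, the ratio is $O(\lambda^3)$ for series-parallel orders and forests. For interval orders and disjoint chains of jobs it is $O(\lambda)$.*

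We analyze the five steps for a fixed batch $B$. Let $k_B$ be the largest number of jobs in a fence within $B$.

### A. Step 1: Connected Sets Have Small Load

This is the only step that uses the fence length.

**Lemma 2.** $\rho\le1280k_B$.

*Proof.* Let $R\in\mathcal R$, and suppose that $d_{ij}+\ell_j\le R/4$ for some $i$ and all $j\in X$. Every task in $X$ of level at most $c$ then contributes at least a quarter of its size to (3). Hence
$$u_c(X)\le16R.\tag{6}$$
Taking $i=0$ and $R=8T$ gives $u_c(B)\le128T$.

Now let $X$ be a component of $G_I$. Every $j\in X$ has $\ell_j\le4|I|$. Its completion time lies between the left endpoint of $I$ and $4|I|$ beyond the right endpoint. By (2), comparable jobs in $X$ are at distance at most $5|I|$.

Fix $i\in X$. A shortest path in $G_I$ from $i$ to $j\in X$ is a fence, so it has at most $k_B-1$ edges. The triangle inequality gives $d_{ij}+\ell_j\le5k_B|I|$.

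Let $R$ be the power of two in $[20k_B|I|,40k_B|I|)$. It belongs to $\mathcal R$, because $1/4<|I|\le T<2H$. By (6), $u_c(X)\le640k_B|I|$. ∎

### B. Step 2: Stretching Pays for Collisions

In every layout, $|W_j|\ge|I_j|$, and $W_i$ lies before $W_j$ whenever $i\prec j$. Indeed, comparable jobs are separated only in Case 2, which places them in the correct order. Also $\int f_c=u_c(X)$.

We measure collisions by
$$E_c(X,I)=\mathbb E\int\big(e^{f_c(x)}-1\big)\,dx .$$

**Lemma 3.** *Every call satisfies $E_c(X,I)\le2u_c(X)$ for all $c$.*

*Proof.* We use induction over the calls. In Case 1 we have $f_c\le1$, so $e^{f_c}-1\le2f_c$. In Case 2 both sides are additive.

Consider Case 3. Let $f$ be the density of $Y$ before stretching, and let $s=1+\varepsilon$. After stretching, the density is $\tilde f(x)=f(x/s)/s$. Expanding the exponential gives
$$\int(e^{\tilde f}-1)=\sum_{a\ge1}\frac{\int f^a}{a!\,s^{a-1}}\le\int f+\frac1s\int(e^f-1-f).$$
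By induction, and since $\varepsilon\le1$,
$$\mathbb E\int(e^{\tilde f}-1)\le\Big(1+\frac1s\Big)u_c(Y)\le\Big(2-\frac\varepsilon2\Big)u_c(Y).\tag{7}$$

Let $g$ be the density of $X\setminus Y$, and put $P=e^g-1$ and $Q=e^{\tilde f}-1$. The combined layout satisfies
$$e^{f_c(x)}-1=P(x)+Q(x-U)+P(x)Q(x-U).$$
Fix the two smaller layouts. The function $P$ is nonnegative and constant on the cells of the grid of mesh $1/q$. For each $y$, the $q\Delta$ possible points $y+U$ lie in distinct cells. Thus $\mathbb E_U P(y+U)\le\Delta^{-1}\int P$, and
$$\mathbb E_U\int P(x)Q(x-U)\,dx\le\frac1\Delta\int P\int Q.\tag{8}$$

We have $u_c(X\setminus Y)\le\min\{L,V(X)\}$. Under either rule (a) or rule (b), induction therefore gives $\mathbb E\int P\le\varepsilon\Delta/4$. The two layouts are independent, so (7) and (8) imply
$$E_c(X,I)\le2u_c(X\setminus Y)+\Big(1+\frac\varepsilon4\Big)\Big(2-\frac\varepsilon2\Big)u_c(Y)\le2u_c(X).\qquad∎$$

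A job may be stretched many times. The next lemma shows that the layout nevertheless stays short.

**Lemma 4.** *The layout of $B$ has length $\Lambda\le1536h^2\rho T$. For interval orders and disjoint chains, $\Lambda\le10\rho T$.*

*Proof.* Let $A=512h^2$. We prove by induction that a call has length at most $\Phi(L,V)$, where $V=V(X)$ and
$$\Phi(L,V)=AL\Big(1+(V/L)^{1/h}\Big).$$
Case 1 is immediate. Case 2 follows from concavity:
$$\Phi(L/2,V_1)+\Phi(L/2,V_2)\le\Phi(L,V_1+V_2).$$

In Case 3, monotonicity gives $\Lambda_1\le\Phi(L,V)$, so it remains to bound $(1+\varepsilon)\Lambda_2+\Delta$.

Under rule (a), $Y$ is a chain. Its layout uses only Cases 1 and 2, and has length $L$. Hence $(1+\varepsilon)\Lambda_2+\Delta=10L\le\Phi(L,V)$.

Under rule (b), $V(Y)\le V/2$, so $\Lambda_2\le\Phi(L,V/2)$. Let $z=(V/L)^{1/h}$. Since $1-2^{-1/h}\ge1/(2h)$,
$$\Phi(L,V)-\Phi(L,V/2)\ge\frac{ALz}{2h}.\tag{9}$$
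Because $h\ge2$, we have $\sqrt\beta\le\min\{1,z\}$. It follows that
$$\varepsilon\Lambda_2\le\frac{\sqrt\beta}{8h}AL(1+z)\le\frac{ALz}{4h},\qquad \Delta\le128h\sqrt\beta\,L\le\frac{ALz}{4h}.$$
Thus (9) pays for both the stretch and the delay, which completes the induction.

In the top call, $L=\rho T$ and $V\le(K+1)L\le2^hL$. Hence $\Lambda\le3A\rho T$.

For disjoint chains, every component is a chain. For an interval order, the proof of Lemma 1(b) shows that at most one component has more than one job. In both cases rule (b) is never used, and the same induction works with $10L$ in place of $\Phi$. ∎

### C. Step 3: Removing the Overloads

**Lemma 5.** *We have $\mathbb E Z\le3200\big((h+1)\Lambda+2\rho T\big)$. Moreover, for every outcome:*

*(i) At all times, the tasks of level at most $c$ have total rate at most $\delta M_c$.*

*(ii) A task of level $c\ge1$ has rate at most $\delta\sigma_c$.*

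*Proof.* Lemma 3 and (5) give $\mathbb E\int_0^\Lambda2^{\lfloor f_c\rfloor}\le\Lambda+2\rho T$. Summing over the $K+1\le2^h$ indices proves the bound on $\mathbb EZ$.

For (i), fix $c$ and a time $\Gamma(x)$. Consider the windows $W_j$ that contain $x$ and have at least half their length to the right of $x$. Number them $1,2,\ldots$ by non-increasing right endpoint. Put
$$a_i=\frac{u_c(i)}{|W_i|},\qquad A_i=a_1+\cdots+a_i,\qquad \varphi(y)=h+2^{\lfloor y\rfloor-h}.$$
Between $x$ and the right endpoint of $W_i$ we have $f_c\ge A_i$. Hence $|W_i'|\ge1600\,|W_i|\,\varphi(A_i)$. Since $\varphi$ is nondecreasing,
$$\sum_i\frac{u_c(i)}{|W'_i|}\le\frac1{1600}\sum_i\frac{a_i}{\varphi(A_i)}\le\frac1{1600}\int_0^\infty\frac{dy}{\varphi(y)}\le\frac3{1600}.$$
In the last step, the integral is at most 1 over $[0,h)$ and at most 2 over $[h,\infty)$.

The other windows containing $x$ are handled symmetrically. The total is at most $6/1600\le\delta$, and multiplying by $M_c$ gives (i).

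For (ii), note that $|W'_j|\ge3200|I_j|\ge800\ell_j$, and apply (4). ∎

### D. Step 4: The Load of Each Pool

**Lemma 6.** *At all times, the tasks assigned to pool $c\ge1$ have rate at most $4\delta\mu_c$, and the tasks deferred in Step 4 have rate at most $\delta\mu_0$.*

*Proof.* An empty pool receives no tasks. If pool $c$ is nonempty, Lemma 5(ii) shows that each candidate has rate at most $\delta\sigma_c\le\delta\mu_c$. By minimality, each chosen task has a *witness* time in its window at which the chosen set has rate less than $2\delta\mu_c$.

Fix a time $y$, and consider the chosen tasks present at $y$ whose witnesses are at most $y$. All of them are present at the latest of these witnesses. Their total rate is therefore at most $2\delta\mu_c$. The same holds for those with witnesses after $y$, which proves the first claim.

For the second claim, we show that the unassigned tasks have rate at most $\delta M_c$ once pools $K,\ldots,c+1$ have been treated. For $c=K$ this is Lemma 5(i).

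Assume it for some $c\ge1$, and fix a time. If the set chosen for pool $c$ has rate at least $\delta\mu_c$ then, at most $\delta M_{c-1}$ remains. Otherwise the chosen set contains every candidate present at that time. The unassigned tasks still present have level at most $c-1$, and Lemma 5(i) gives the same bound. Finally, $M_0=\mu_0$. ∎

### E. Step 5: A Non-Preemptive Schedule

**Lemma 7.** *Given the outcome of Steps 1–4, Step 5 produces a feasible schedule of $B$ with expected length at most $2Z$.*

*Proof.* Fix a nonempty pool $c\ge1$, and let $b=\lceil m_c/2\rceil$.

*Feasibility.* Each slot is long enough for its task on any machine of the pool. Among the accepted tasks whose slots contain a given time, consider the last one in the order. Every earlier slot that meets its slot is at least as long, and so contains one of its two endpoints. There are at most $2(b-1)$ such slots. Hence at most $2b-1\le m_c$ accepted slots overlap, and the coloring succeeds.

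The pauses postpone later slots at least as much as earlier ones, so they create no overlap on a machine. The pauses themselves are disjoint and use only pool 0. If $i\prec j$, then the pause and all slots of $i$ finish before the pause of $j$ begins. The slots of $j$ start after that pause. Thus precedence is respected.

*Rejected work.* By Lemma 5(ii), a slot occupies at most a $\delta$ fraction of its window. A task of rate $a$ therefore has at least $\sigma_c/(2a)$ slots to choose from. By Lemma 6, the expected number of chosen slots that contain any fixed time is at most
$$8\delta\mu_c/\sigma_c\le16\delta m_c\le32\delta b.$$
The choices are independent. Hence at least $b$ slots contain that time with probability at most
$$\frac{(32\delta b)^b}{b!}\le(32e\delta)^b\le2^{-b}.$$
Condition on the slot of one task, and apply this bound to the earlier tasks at both endpoints. The task is rejected with probability at most $2^{1-b}\le2/m_c$.

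Pool $c$ was assigned total size at most $4\delta\mu_cZ\le8\delta m_c\sigma_cZ$. Its rejected tasks thus have expected total size at most $16\delta\sigma_cZ$. Since $\sum_{c\ge1}\sigma_c\le\sigma_0\le\mu_0$, the tasks deferred in Steps 4 and 5 together have expected total size at most $17\delta\mu_0Z$.

*Length of the pauses.* Suppose the deferred tasks of job $j$ have total size $y_j$. If pool 0 is a single machine, the pause lasts $y_j/\mu_0$. Otherwise list scheduling starts all these tasks by time $y_j/\mu_0$, and each takes at most $p_{j,1}D/\mu\le p_j/\mu$. In both cases the pause lasts at most $y_j/\mu_0+p_j/\mu$.

Lemma 5(i) with $c=K$ gives $\sum_{j\in B}p_j\le\delta\mu Z$. The expected total length of the pauses is therefore at most $18\delta Z\le Z$. ∎

### F. Proof of Theorem 2

By Lemmas 2, 4, 5 and 7, a batch $B$ in group $n$ has expected length $O(k_Bh^32^n)$. The numbers $k_B$ within one group sum to at most $k$. Hence the expected time at which group $n$ finishes is at most
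$$2^n+\sum_{n'\le n}O(kh^32^{n'})=O(k\lambda^32^n).$$
A job $j$ in this group has $2^n<2C_j$, which proves the bound on $\mathbb E[\widehat C_j]$. Summing with weights, or considering the last group, and applying Theorem 1 gives the two approximation guarantees.

Lemma 1 gives constant $k$ for series-parallel orders, interval orders and forests. For interval orders and disjoint chains, the second bound of Lemma 4 replaces $h^3$ by $h$.

It remains to check the running time. There are $O(1+\log H)$ dyadic scales, and at each scale at most $N$ graphs $G_I$ are nonempty. Case 3 occurs at most $N-1$ times per batch. Thus Step 1 and Algorithm 1 take polynomially many operations.

Every denominator in a layout divides the product of the denominators of the numbers $L$, $\Delta$ and $1+\varepsilon$ used in its calls. Also $f_c\le N$. So all numbers have polynomially many bits. The minimal sets in Step 4 are found by greedy deletion, checking rates between consecutive window endpoints. Step 5 samples the index of a slot without listing the slots. ∎

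## V. Conclusions and Future Work

We gave a randomized $O(k\lambda^3)$-approximation for related machine scheduling when no fence has more than $k$ jobs. For series-parallel orders, forests, interval orders and multi-round MapReduce, this replaces a nearly logarithmic dependence on $m$ by a power of $\log\log m$. The ratio becomes constant for these classes when $D=\Omega(m)$.

We prove no matching lower bound, and we do not know whether series-parallel orders admit a constant ratio for all $D$. Since only Lemma 2 uses the fence length, any other way of choosing precedence-respecting intervals that satisfy (4) and (5) with small $\rho$ would extend the result. Precedence graphs of bounded treewidth are a natural next case.
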